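# Approachability without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker receives vector payoffs in an arbitrary exogenous environment and observes past states. She cannot commit, so she needs the present value of her future payoffs to be near a target set at every date and along every sequence of states. We study this problem for all closed targets, convex or not, in compact finite-dimensional games with bi-affine payoffs. Under exponential discounting we characterize the attainable targets and determine the smallest error to within $3\sqrt{1-\delta}$ times the payoff range. For general nonincreasing discount weights $\theta_k$ that sum to one, we prove a dichotomy governed by $\kappa=\max_k k\theta_k$. If $\kappa\to0$, as for weights proportional to $1/k$ over a growing horizon, then a target is attainable if and only if it contains a convex approachable set, and perfect recall is asymptotically no better than bounded recall. If $\kappa$ stays away from zero, as under exponential discounting, both conclusions fail in some game.

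*Keywords:* Approachability, dynamic consistency, nonconvex targets, bounded recall, hyperbolic discounting.

*JEL classification numbers:* C73, D81, D90

## 1 Introduction

This paper asks what can be guaranteed by a decision maker who has several objectives, no model of her environment, and no power to commit.

Can a hospital keep its doctors evenly occupied when the mix of patients changes without warning?

Can a manager who cares nonlinearly about profit and market share keep up with the best fixed policy, whenever the review of her performance begins?

The classical tool for such questions is Blackwell's (1956) approachability. Payoffs are vectors, the goal is a set, and one seeks a rule that steers the average payoff to this set in every environment. The average is counted from the first period. Such a rule may therefore spend a long time offsetting an old imbalance, and a decision maker who looks only ahead has no reason to go along with it.

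Schlag and Zapechelnyuk (2017) propose a criterion without this defect: the guarantee must hold for discounted future payoffs, after every history. They show that a patient decision maker can match $n$ benchmarks in this sense, with an error of order $((1-\delta)\ln n)^{1/3}$, by a rule that discards old observations. They also point out that Blackwell's theorem does not cover their criterion. Two questions arise. What takes the place of Blackwell's theorem? And is forgetting harmless for every goal pursued without commitment?

We answer both for arbitrary closed targets. The difficulty lies in nonconvex targets, which arise naturally when a nonlinear objective is compared with what was possible in hindsight.

Theorem 1 answers the first question for exponential discounting. A target is attainable exactly when it contains a *self-generating family* of sets. For every target, attainable or not, the smallest error converges as $\delta\to1$ at the rate $\sqrt{1-\delta}$. Once payoffs are normalized, the constant depends on neither the game, the target, nor the dimension.

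Theorem 2, our main result, answers the second question. The answer depends on time preferences through one number, $\kappa=\max_k k\theta_k$, the area of the largest rectangle under the normalized discount function. Suppose $\kappa$ is small, so that no time scale carries much weight. Then against any rule, with any amount of memory, nature can make the continuation payoffs come close to every point of a convex approachable set. In the limit only convex goals survive, and they can be met with bounded recall. If instead $\kappa$ is bounded away from zero, some goals can be met exactly at every date although a patient decision maker with bounded recall must miss them. Exponential discounting belongs to the second case, and hyperbolic discounting over a long horizon to the first.

**Related Literature.** With commitment, approachable sets were characterized by Blackwell (1956) in the convex case and by Hou (1971) and Spinat (2002) in general. Vieille (1992) treats known horizons. Fournier et al. (2017) constrain the running average at every date, still counting from period one. Nonlinear hindsight goals appear in Even-Dar et al. (2009) and Mannor et al. (2014).

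The result closest to Theorem 2 is due to Lehrer and Solan (2009): a closed set is approachable with bounded memory if and only if it contains a convex approachable set. They obtain convexity by restricting memory. We leave memory unrestricted and identify when the lack of commitment alone has the same effect.

Guarantees on all time intervals are well understood for additive regret (Cesa-Bianchi et al., 2012; Daniely et al., 2015; Yang et al., 2026), and Schneider and Vodrahalli (2024) study such regret under bounded recall. These are convex goals, and we claim no novelty for the square-root rate in the convex case.

Several of our tools are borrowed. Our decision rule combines control with a guide (Krasovskii and Subbotin, 1988), response-based approachability (Bernstein and Shimkin, 2015), and projected gradient steps (Zinkevich, 2003; Abernethy et al., 2011). Self-generation adapts an idea of Abreu et al. (1990). Lemma 3 is an estimate of Shapley–Folkman type (Starr, 1969).

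## 2 Example

Schlag and Zapechelnyuk (2017) mention the assignment of patients to doctors as a motivating problem. A version of it displays our dichotomy.

A hospital has $n$ doctors, where $n\ge4$ is a perfect square. One patient arrives in each period. The patient's *type* is the nonempty set of doctors qualified to treat him. The hospital sees the type and assigns the work to one qualified doctor or divides it among several. A *plan* specifies such a division for each type.

Seen from date $t$, period $t+k-1$ has weight $\theta_k$, and the weights sum to one. We compare three time preferences:

- *exponential*: $\theta_k=(1-\delta)\delta^{k-1}$;
- *flat*: $\theta_k=1/T$ for $k\le T$, and zero afterwards;
- *hyperbolic*: $\theta_k$ proportional to $1/k$ for $k\le T$, and zero afterwards.

Patience means $\delta\to1$ or $T\to\infty$.

Let $x_i$ be doctor $i$'s discounted workload from date $t$ on. Each doctor has capacity $1/n$, so the share of work done within capacity is
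$$s=\sum_{i=1}^n\min\{x_i,1/n\}.$$
Let $s^*$ be the largest share that a fixed plan would achieve on the same arrivals. The hospital wants
$$s\ \ge\ \gamma-\tfrac12(1-s^*).\tag{1}$$
In particular, if all the work could have been done within capacity, at least a share $\gamma$ must be.

| The hospital | What it can guarantee when sufficiently patient |
|---|---|
| needs (1) only at date 1, any of the three preferences | every $\gamma<1/2$ |
| needs (1) at all dates, flat | every $\gamma<1/2$ |
| needs (1) at all dates, exponential | every $\gamma<1/(2e)$ |
| needs (1) at all dates, hyperbolic | not even $\gamma=2/\sqrt n$ |
| has recall of fixed length, any of the three preferences | not even $\gamma=2/\sqrt n$ |

*Table 1: Guarantees in the assignment problem, derived in Appendix B.3.*

The second and third rows use a simple rule. Fix a quota $b$, and send each patient to the qualified doctor whose $b$-th most recent patient came earliest. This rule favors doctors with unused quota from the viewpoint of all past dates at once. The quota is tuned to the hospital's time scale. A hyperbolic hospital has no such scale, and the fourth row says that no other rule can make up for this.

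## 3 Dynamic Approachability

### 3.1 Model

In each period $t=1,2,\dots$ the decision maker chooses an action $a_t\in A$ and then observes a state $\omega_t\in\Omega$. The set $A$ is a compact convex subset of a Euclidean space, and $\Omega\subset\mathbb R^q$ is compact. We call $Y=\operatorname{conv}\Omega$ the set of *mixed states*.

The payoff is $g_t=g(a_t,\omega_t)\in\mathbb R^d$, where $g:A\times Y\to\mathbb R^d$ is affine in each argument. We normalize $G=\operatorname{conv}g(A\times Y)$ to have Euclidean diameter at most one, and omit this rescaling in examples. The triple $(A,\Omega,g)$ is a *game*. This covers finite games played with mixed actions. It also covers problems like that of Section 2, where the current state is seen before acting, by letting the actions be plans.

A *rule* maps finite histories of states to actions. The sequence of states is arbitrary. A *discount function* is a nonincreasing sequence $\theta=(\theta_1,\theta_2,\dots)$ of nonnegative numbers that sum to one. The continuation payoff at date $t$ is
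$$V_t=\sum_{k\ge1}\theta_k\,g_{t+k-1}.$$
A *target* is a nonempty closed set $F\subset\mathbb R^d$.

**Definition 1.** A rule has *error bound* $\varepsilon$ for $F$ under $\theta$ if $\operatorname{dist}(V_t,F)\le\varepsilon$ for every date $t$ and every sequence of states.

Let $\varepsilon_\theta(F)$ be the infimum of the error bounds of all rules. For exponential discounting we write $\varepsilon_\delta(F)$. The target is *dynamically approachable* along a sequence of discount functions if this infimum tends to zero. Benchmark targeting is the case where $g$ lists the regrets against the benchmarks and $F$ is the nonpositive orthant.

Call a set $C$ *responsive* if for every $y\in Y$ there is $a\in A$ with $g(a,y)\in C$. For closed convex sets this is Blackwell's condition for approachability. Define
$$\varepsilon_{\rm cvx}(F)=\min_C\ \max_{v\in C}\operatorname{dist}(v,F),$$
where $C$ ranges over the compact convex responsive subsets of $G$. These sets form a compact class in the Hausdorff metric, so the minimum exists. Thus $\varepsilon_{\rm cvx}(F)=0$ exactly when $F$ contains a convex approachable set.

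### 3.2 Decision Rule

A decision maker who does not know the future cannot promise a continuation payoff, but she can promise a set of them. Tomorrow she needs a new promise that is compatible with today's.

**Definition 2.** A nonempty family $\mathcal K$ of nonempty compact subsets of $G$ is *self-generating* if for all $K\in\mathcal K$, $y\in Y$ and $\alpha\in(0,1)$ there are $a\in A$ and $K'\in\mathcal K$ such that
$$\alpha g(a,y)+(1-\alpha)K'\subset K .$$

The definition does not refer to a discount factor. A compact convex responsive subset of $G$ forms a self-generating family by itself. Define
$$\varepsilon_{\rm sg}(F)=\inf_{\mathcal K}\ \sup_{K\in\mathcal K}\ \max_{v\in K}\operatorname{dist}(v,F),$$
with the infimum over self-generating families. Then $\varepsilon_{\rm sg}(F)\le\varepsilon_{\rm cvx}(F)$.

Given $\mathcal K$ and $\delta$, our rule runs an imaginary play in which all promises are kept, and holds the real play close to it. It stores a promise $K_t\in\mathcal K$ and a vector $z_t$, starting from any $K_1$ and $z_1=0$. Let $\eta=2\sqrt{1-\delta}$, and let $\Pi$ be the projection onto the unit ball. In period $t$ it does the following.

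1. Find a saddle point $(a_t,y_t)$ of $\langle z_t,g(a,y)\rangle$, where $a\in A$ minimizes and $y\in Y$ maximizes. Play $a_t$.
2. Choose $b_t\in A$ and $K_{t+1}\in\mathcal K$ with $(1-\delta)g(b_t,y_t)+\delta K_{t+1}\subset K_t$.
3. After observing $\omega_t$, set $e_t=g(a_t,\omega_t)-g(b_t,y_t)$ and $z_{t+1}=\Pi(z_t+\eta e_t)$.

**Theorem 1.** *For every game, every target $F$ and every $\delta\in(0,1)$,*
$$|\varepsilon_\delta(F)-\varepsilon_{\rm sg}(F)|\le3\sqrt{1-\delta}.$$
*The target is dynamically approachable as $\delta\to1$ if and only if some self-generating family consists of subsets of $F$. With such a family, the rule above has error bound $2\sqrt{1-\delta}$.*

Appendix A.2 contains the proof. So there are no slowly attainable targets: the error is either at most $2\sqrt{1-\delta}$ for all $\delta$, or converges to a positive number.

The order $\sqrt{1-\delta}$ cannot be improved. Take $A=[-1,1]$, $\Omega=\{-1,1\}$, $g=((1-a)\omega,(-1-a)\omega)$, and let $F$ be the nonpositive orthant, which is convex and responsive. For independent fair states, the larger coordinate of $V_1$ has mean $\mathbb E|\sum_k\theta_k\omega_k|$. By Khintchine's inequality this is of order $\sqrt{1-\delta}$.

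### 3.3 Comparison to Other Notions of Approachability

We first compare with commitment. For targets that leave no choice against a constant mixed state, Theorem 1 reduces to an explicit test.

**Proposition 1.** *Suppose that for each $y\in Y$ the set $g(A,y)\cap F$ is a single point $c(y)$. Then $F$ is dynamically approachable as $\delta\to1$ if and only if it contains $\operatorname{conv}\{c(y):y\in Y\}$.*

The proof is given in Appendix B.1. The proposition settles benchmark targeting against constant actions for a continuous, strictly quasiconcave utility $U$ of a discounted bi-affine outcome vector $f$. Let $f^*(y)$ maximize $U$ on $f(A,y)$. Take $g=(y,f)$ and $F=\{(y,v)\in G:U(v)\ge U(f^*(y))\}$. The best constant action can then be matched from every date, with vanishing error, if and only if
$$U\Big(\sum_i\lambda_if^*(y_i)\Big)\ \ge\ U\Big(f^*\Big(\sum_i\lambda_iy_i\Big)\Big)$$
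for all finite convex combinations of mixed states.

The proposition also shows that commitment has value. Let $\Omega=\{0,1\}$, let the actions be the affine maps $a:[0,1]\to[-1,1]$, and let $g=(y,a(y))$. By Proposition 1, the parabola $\{(y,y^2):y\in[0,1]\}$ is not dynamically approachable as $\delta\to1$. It is approachable in Blackwell's sense. Indeed, let $\bar\omega_t$ be the average state, with $\bar\omega_0=0$, and play the tangent $a_t(y)=2\bar\omega_{t-1}y-\bar\omega_{t-1}^2$. Then
$$t\bar\omega_t^2-(t-1)\bar\omega_{t-1}^2=a_t(\omega_t)+(\omega_t-\bar\omega_{t-1})^2/t,$$
so the average payoff is within $(1+\ln t)/t$ of the parabola.

Next we compare with forgetting. A rule has *recall $m$* if its action depends only on the date and the last $m$ states. Let $\varepsilon^m_\theta(F)$ be the infimum of the error bounds of such rules. The following is a quantitative, discounted form of Lehrer and Solan's (2009) result on bounded recall.

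**Proposition 2.** *For every game, target, discount function and $m\ge1$,*
$$\varepsilon_{\rm cvx}(F)-6(\theta_1+\dots+\theta_m)^{1/4}\ \le\ \varepsilon^m_\theta(F)\ \le\ \varepsilon_{\rm cvx}(F)+\sqrt{5\theta_1+1/m}.$$
*The lower bound holds even if only date 1 is evaluated.*

See Appendix B.2. Thus $\varepsilon_{\rm cvx}(F)$ is the error of a decision maker whose recall is long in absolute terms but short relative to her patience. Forgetting is harmless precisely when no other rule does better than $\varepsilon_{\rm cvx}(F)$.

## 4 The Role of the Horizon

Define the *concentration* of a discount function by
$$\kappa(\theta)=\max_{k\ge1}k\theta_k .$$
Up to a constant factor, it is the largest weight on a range of lags of the form $[L,2L)$. Note that $\theta_1\le\kappa(\theta)\le1$.

Flat discounting has $\kappa=1$. Exponential discounting has $\kappa\ge1/e$, since $k=\lfloor1/(1-\delta)\rfloor$ gives $k\theta_k\ge(k/(k+1))^k$. Hyperbolic discounting has $\kappa\le1/\ln T$. Weights proportional to $k^{-1-\sigma}$ on all $k\ge1$ have $\kappa\le\sigma$.

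**Theorem 2.**

*(a) For every game there is a constant $B$ such that, for all targets $F$ and discount functions $\theta$,*
$$\varepsilon_{\rm cvx}(F)-B\,\kappa(\theta)^{1/(q+8)}\ \le\ \varepsilon_\theta(F)\ \le\ \varepsilon_{\rm cvx}(F)+2\sqrt{\theta_1}.$$

*(b) For every $\kappa_0\in(0,1]$ there are a game with finitely many states, a target $F$ with $\varepsilon_{\rm cvx}(F)>0$, and a single rule that has error bound zero under every $\theta$ with $\kappa(\theta)\ge\kappa_0$.*

*Consequently, along a sequence of discount functions, $\varepsilon_\theta(F)\to\varepsilon_{\rm cvx}(F)$ for all games and targets if and only if $\kappa(\theta)\to0$.*

Appendix A.3 contains the proof. The dividing line differs from that of Strotz (1956). Flat discounting produces preference reversals and exponential discounting does not, yet both fall under part (b).

To see why (a) holds, suppose nature divides the future into many phases of equal weight and imitates one mixed state in each. If the response in each phase ignored the earlier phases, the possible continuation payoffs would form an average of many responsive sets. Such an average is nearly convex. A decision maker escapes this conclusion by adapting each response to what came before.

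When $\kappa$ is small, each phase is vastly longer than all earlier ones together. Nature can then precede a phase by many alternative versions of the earlier phases, one after another. Each version has its own starting date, and from that date the other versions carry almost no weight. The decision maker remembers all the versions, but her one response to the long phase has to serve them all. A pigeonhole argument repeats this at every scale and selects mutually consistent responses.

When $\kappa$ is not small, some phases have comparable lengths, and there is no room for the alternatives. Recent states then reveal something about the rest of the stretch being evaluated. The rule in (b) extracts this information without knowing the time scale. It looks back until at least half of the states it sees differ from the current one.

## 5 Extensions

**Unknown time preferences.** Suppose that one rule must serve every discount function in a set $\Theta$. Consider a sequence of such sets with $\bar\theta=\sup_{\theta\in\Theta}\theta_1\to0$. The smallest error converges to $\varepsilon_{\rm cvx}(F)$ for all games and targets if and only if $\inf_{\theta\in\Theta}\kappa(\theta)\to0$.

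Indeed, the rule behind the upper bound in Theorem 2(a), run with $\eta=2\sqrt{\bar\theta}$, has error bound $\varepsilon_{\rm cvx}(F)+2\sqrt{\bar\theta}$ on all of $\Theta$. The lower bound applies to each member of $\Theta$, and part (b) gives the converse. In particular, asking for one rule that works at all dates and for all exponential discount factors does not force convexity.

**How much recall is needed.** Let discounting be exponential. Suppose $F$ is dynamically approachable but $\varepsilon_{\rm cvx}(F)>0$. By Proposition 2, a small error requires recall of order at least $1/(1-\delta)$.

This order suffices for any fixed accuracy when $g=(y,f)$ and $F=\{(y,v)\in G:U(v)\ge\phi(y)\}$, with $U$ and $\phi$ continuous and $U$ concave. The target in Section 2 has this form. We use the averaging device of Schlag and Zapechelnyuk (2017). Take a rule with a small error bound, restart it every $m$ periods, and average the actions of the $m$ possible restart schedules.

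Fix a date. If all later restarts were cancelled, each of the $m$ copies would have a continuation payoff near $F$, with the same first component. By concavity, continuity and compactness, their average would be near $F$ as well. The later restarts move this average by at most $\frac1m\sum_{u=1}^m\delta^u\le1/(m(1-\delta))$.

## 6 Conclusion

Requiring a guarantee after every history changes which nonconvex goals can be attained, and the change depends on time preferences. Under exponential discounting, the attainable goals are those that contain a self-generating family. When no time scale carries appreciable weight, they are those that contain a convex approachable set. Only in the latter case is forgetting harmless for every goal.

Several questions remain open. Self-generation is a condition on families of sets, and we have no finite-dimensional test for it outside the setting of Proposition 1. We do not know the best exponent in Theorem 2(a), the smallest payoff dimension in which (b) can occur, or the best constants in Table 1.

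## Appendix A. Proofs of the Theorems

### A.1 Three Lemmas

**Lemma 1.** *Let $\eta>0$. Suppose that $\|e_t\|\le1$, $\|z_t\|\le1$, $\langle z_t,e_t\rangle\le0$ and $z_{t+1}=\Pi(z_t+\eta e_t)$ for all $t$. Then, for every $t$ and every discount function,*
$$\Big\|\sum_k\theta_ke_{t+k-1}\Big\|\le\frac{4\theta_1}{2\eta}+\frac\eta2 .$$
*If instead $z_{t+1}$ is reset to zero whenever $m$ divides $t$, the bound holds with $5\theta_1+1/m$ in place of $4\theta_1$.*

*Proof.* Fix a unit vector $z$ and let $D_s=\|z_s-z\|^2\in[0,4]$. We have
$$0\le\|\Pi(z_s+\eta e_s)-z\|^2\le D_s-2\eta\langle z,e_s\rangle+\eta^2 .$$
Hence $2\eta\langle z,e_s\rangle\le D_s-D_{s+1}+\eta^2$. At a reset $D_{s+1}=1$, so this inequality holds with 1 added on the right. Since $\theta$ is nonincreasing,
$$\sum_k\theta_k(D_{t+k-1}-D_{t+k})\le\theta_1D_t\le4\theta_1 .$$
The weights of periods spaced $m$ apart sum to at most $\theta_1+1/m$, because each one after the first is at most the average of the $m$ weights preceding it. Sum the inequalities with weights $\theta_k$ and maximize over $z$. ∎

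A *word* is a finite string of states. The next lemma lets nature imitate a mixed state.

**Lemma 2.** *Fix a rule, a history, $y\in Y$, and weights $w_1,\dots,w_l\ge0$ with sum $\alpha$. There are $a\in A$ and a word of length $l$ whose payoffs $f_1,\dots,f_l$ after this history satisfy*
$$\Big\|\sum_sw_sf_s-\alpha g(a,y)\Big\|^2\le\sum_sw_s^2 .$$

*Proof.* Assume $\alpha>0$, as the other case is trivial. Draw the states independently from a finitely supported distribution on $\Omega$ with mean $y$, and let $a_s$ be the actions played. The vectors $f_s-g(a_s,y)$ are martingale differences of norm at most one. So $\|\sum_sw_s(f_s-g(a_s,y))\|^2$ has mean at most $\sum_sw_s^2$. Choose a realization that satisfies this bound, and put $a=\sum_sw_sa_s/\alpha$. ∎

Given $\theta$ and an integer $J\ge1$, we divide the lags into phases. Let $L_0=0$, and for $1\le j\le J$ let $L_j$ be the least $L$ with $\theta_1+\dots+\theta_L\ge j/(J+1)$. Put
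$$\alpha_j=\sum_{L_{j-1}<k\le L_j}\theta_k,\qquad\bar\alpha=\sum_{j=1}^J\alpha_j .$$
Then $\alpha_j\le1/J+\theta_1$, $\bar\alpha>0$ and $1-\bar\alpha\le1/J$.

**Lemma 3.** *Let $r_1,\dots,r_J$ be maps from $Y$ to $A$. Suppose that for every $(y_1,\dots,y_J)\in Y^J$ there is $u\in G$ such that*
$$\sum_j\alpha_jg(r_j(y_j),y_j)+(1-\bar\alpha)u$$
*is within $\varepsilon$ of $F$. Then $\varepsilon_{\rm cvx}(F)\le\varepsilon+\sqrt{1/J+\theta_1}+1/J$.*

*Proof.* Let $r=\sum_j\alpha_jr_j/\bar\alpha$, and let $C$ be the closed convex hull of $\{g(r(y),y):y\in Y\}$. This set is responsive. The points $v=\mathbb E\,g(r(y),y)$, for finitely valued random $y$, are dense in $C$.

Fix such a $v$ and let $y_1,\dots,y_J$ be independent copies of $y$. The vector $Z=\sum_j\alpha_jg(r_j(y_j),y_j)$ has mean $\bar\alpha v$, and
$$\mathbb E\|Z-\bar\alpha v\|^2\le\sum_j\alpha_j^2\le1/J+\theta_1 .$$
For some realization and its associated $u$, therefore, $\|Z+(1-\bar\alpha)u-v\|\le\sqrt{1/J+\theta_1}+1/J$. ∎

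### A.2 Proof of Theorem 1

*Step 1: the rule.* Run the rule of Section 3.2 with a self-generating family $\mathcal K$. Iterating the inclusion in its second step gives
$$(1-\delta)\sum_{k=0}^{l-1}\delta^kg(b_{t+k},y_{t+k})+\delta^lK_{t+l}\subset K_t .$$
The sets are nonempty, closed and contained in $G$. Letting $l\to\infty$, we obtain
$$(1-\delta)\sum_{k\ge0}\delta^kg(b_{t+k},y_{t+k})\in K_t.\tag{2}$$
The saddle point property gives
$$\langle z_t,g(a_t,\omega_t)\rangle\le\langle z_t,g(a_t,y_t)\rangle\le\langle z_t,g(b_t,y_t)\rangle,$$
so $\langle z_t,e_t\rangle\le0$. By Lemma 1, $V_t$ is within $2\sqrt{1-\delta}$ of $K_t$. Hence
$$\varepsilon_\delta(F)\le\varepsilon_{\rm sg}(F)+2\sqrt{1-\delta}.\tag{3}$$

*Step 2: extracting a family.* Let $\varepsilon=\liminf_{\delta\to1}\varepsilon_\delta(F)$. Choose $\delta_i\to1$ and rules $p_i$ whose error bounds under $\delta_i$ tend to $\varepsilon$. For a history $h$, let $K_i(h)$ be the closure of the set of continuation payoffs of $p_i$ immediately after $h$, as the future states vary.

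Let $\mathcal K$ consist of all Hausdorff limits of sets $K_i(h_i)$ along subsequences of indices, with arbitrary histories $h_i$. By compactness $\mathcal K$ is nonempty, and all its members lie within $\varepsilon$ of $F$.

Take $K=\lim K_i(h_i)$, $y\in Y$ and $\alpha\in(0,1)$. Choose integers $l_i$ with $\delta_i^{l_i}\to1-\alpha$. Apply Lemma 2 after $h_i$, with weights $(1-\delta_i)\delta_i^{s-1}$ for $s\le l_i$. This gives an extended history $h_i'$, an action $a_i$, and a weighted payoff $v_i$ over the added periods such that
$$\|v_i-(1-\delta_i^{l_i})g(a_i,y)\|\le\sqrt{1-\delta_i},\qquad v_i+\delta_i^{l_i}K_i(h_i')\subset K_i(h_i).$$
Along a further subsequence, $a_i\to a$ and $K_i(h_i')\to K'\in\mathcal K$. In the limit, $\alpha g(a,y)+(1-\alpha)K'\subset K$.

Thus $\mathcal K$ is self-generating and $\varepsilon_{\rm sg}(F)\le\varepsilon$. Together with (3), this shows that $\varepsilon_\delta(F)\to\varepsilon_{\rm sg}(F)$ and that $\mathcal K$ attains the infimum defining $\varepsilon_{\rm sg}(F)$. The characterization follows.

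*Step 3: the rate from below.* Let $p$ have error bound $\varepsilon'$ under $\delta$. For an integer $N$, we build a rule for the discount factor $\delta'=\delta^{1/N}$. Group the periods into blocks of length $N$, and start from $z_1=0$.

Throughout block $s$, play $a_s=p(\omega'_1,\dots,\omega'_{s-1})$. The imaginary state $\omega_s'$ is a maximizer of $\langle z_s,g(a_s,\cdot)\rangle$ on $\Omega$. Let $\bar y_s$ be the $\delta'$-weighted average of the real states in the block. Set
$$e_s=g(a_s,\bar y_s)-g(a_s,\omega_s'),\qquad z_{s+1}=\Pi\big(z_s+2\sqrt{1-\delta}\,e_s\big).$$
Then $\langle z_s,e_s\rangle\le0$.

At the start of block $s$, the continuation payoff is $(1-\delta)\sum_{k\ge0}\delta^kg(a_{s+k},\bar y_{s+k})$. By Lemma 1 it is within $\varepsilon'+2\sqrt{1-\delta}$ of $F$. At any other date, the continuation payoff differs by at most $1-\delta$ from its value at the start of the next block. Hence $\varepsilon_{\delta'}(F)\le\varepsilon_\delta(F)+3\sqrt{1-\delta}$. Let $N\to\infty$ and use Step 2. ∎

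### A.3 Proof of Theorem 2

**Part (a), upper bound.** Let $C$ attain $\varepsilon_{\rm cvx}(F)$. Run the rule of Section 3.2 with $\eta=2\sqrt{\theta_1}$, but in its second step choose $b_t$ as a function of $y_t$ so that $g(b_t,y_t)\in C$. Every weighted average of the imaginary payoffs lies in $C$. By Lemma 1, $V_t$ is within $2\sqrt{\theta_1}$ of $C$.

**Part (a), lower bound.** Fix a rule with error bound $\varepsilon$ and write $\kappa=\kappa(\theta)$. Put $\rho=\kappa^{1/(q+8)}$ and $J=\lceil\rho^{-2}\rceil$, and take the phases defined before Lemma 3. Constants in $O(\cdot)$ depend only on the game.

Choose finite sets $A_0\subset A$ and $Y_0\subset Y$ such that rounding either argument of $g$ to the corresponding set changes $g$ by at most $\rho$, uniformly in the other argument. Write $\pi:Y\to Y_0$ for the rounding. Since $g$ is Lipschitz, we can have $N:=|Y_0|=O(\rho^{-q})$ and $\ln|A_0|=O(1/\rho)$. Define
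$$M=N|A_0|^{NJ},\qquad Q=(2M)^J,\qquad\beta=\kappa\ln Q+\sqrt\kappa .$$

**Claim.** *Let $0\le j\le J$. After every history there are a word of length at most $(2M)^jL_j$ and maps $r_1,\dots,r_j:Y_0\to A_0$ with the following property. For each $(y_1,\dots,y_j)\in Y_0^j$ there is a date $t$ such that periods $t,\dots,t+L_j-1$ lie in the word and*
$$\Big\|\sum_{k=1}^{L_j}\theta_kg_{t+k-1}-\sum_{i=1}^j\alpha_ig(r_i(y_i),y_i)\Big\|\le j\beta+\rho\sum_{i=1}^j\alpha_i.\tag{4}$$

Call such a word a *level-$j$ word* with *label* $(r_1,\dots,r_j)$.

*Proof of the claim.* For $j=0$, take the empty word and let $t$ be the next date. Suppose the claim holds for $j-1$. Nature builds a level-$j$ word in rounds, each with three steps.

1. Play a level-$(j-1)$ word for the current history, and note its label.
2. Choose $y\in Y_0$ that has not been paired with this label in an earlier round, and pair them.
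3. Append a word of length $L_j-L_{j-1}$, obtained from Lemma 2 for $y$ and the weights $\theta_{L_{j-1}+1},\dots,\theta_{L_j}$. Call it the *suffix* of the round.

With these weights, the payoff of the suffix is within $\sqrt\kappa+\rho\alpha_j$ of $\alpha_jg(a,y)$ for some $a\in A_0$. Record this action for the pair.

Stop as soon as some label $(r_1,\dots,r_{j-1})$ has been paired with every $y\in Y_0$. Let $r_j(y)$ be the action recorded for this label and $y$. No pair is repeated, so there are at most $M$ rounds. The total length is at most
$$M\big((2M)^{j-1}L_{j-1}+L_j\big)\le(2M)^jL_j .$$

Now fix $(y_1,\dots,y_j)$ and consider the round that paired the final label with $y_j$. In the level-$(j-1)$ word of that round, let $t$ be the date associated with $(y_1,\dots,y_{j-1})$. The induction hypothesis controls lags $1,\dots,L_{j-1}$ from $t$.

Let $u$ be the number of periods of that word that remain after these lags. Lags $L_{j-1}+1,\dots,L_j$ fall on these leftover periods and on the suffix, so they stay within the round. Compare the weights that these lags assign with the weights used in step 3. Both have total $\alpha_j$. On each period of the suffix the former are no larger than the latter, because $\theta$ is nonincreasing. So the two weightings differ by a transfer of mass from the suffix to the leftover periods.

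For $j=1$ we have $u=0$. For $j\ge2$ we have $1\le L_{j-1}\le L_{j-1}+u\le QL_{j-1}$, so the transferred mass is at most
$$\sum_{k=L_{j-1}+1}^{QL_{j-1}}\frac\kappa k\le\kappa\ln Q .$$
Since $G$ has diameter at most one, lags $L_{j-1}+1,\dots,L_j$ contribute a vector within $\beta+\rho\alpha_j$ of $\alpha_jg(r_j(y_j),y_j)$. This proves (4) and the claim.

Play a level-$J$ word and continue arbitrarily. Given $(y_1,\dots,y_J)\in Y^J$, take the date $t$ associated with $(\pi(y_1),\dots,\pi(y_J))$. By (4), the first $L_J$ terms of $V_t$ sum to within $J\beta+2\rho$ of $\sum_j\alpha_jg(r_j(\pi(y_j)),y_j)$. The remaining terms sum to a point of $(1-\bar\alpha)G$. As $V_t$ is within $\varepsilon$ of $F$, Lemma 3 applied to the maps $r_j\circ\pi$ gives
$$\varepsilon_{\rm cvx}(F)\le\varepsilon+J\beta+2\rho+\sqrt{1/J+\kappa}+1/J .$$
Finally, $\ln Q=O(J^2N/\rho)$, so $J\kappa\ln Q=O(\kappa\rho^{-q-7})=O(\rho)$. The other error terms are also $O(\rho)$. This proves (a).

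**Part (b).** Let $k=\lceil16/\kappa_0\rceil$, and choose $n$ with $(k-1)/(n-1)<\kappa_0/8$. There are $n$ states, identified with the unit vectors of $\mathbb R^n$. An action assigns to each state $\omega$ a probability distribution $a(\cdot\mid\omega)$ on the *other* states. The payoff is $(\omega,a(\cdot\mid\omega))$, so a continuation payoff is a pair of distributions $(y,x)$.

For a set $S$ of $k$ states, let $u_S$ be the uniform distribution on $S$. Let $F$ consist of all $(y,x)\in G$ such that, for every such $S$,
$$\|y-u_S\|_1<\kappa_0/16\quad\Longrightarrow\quad x(S)\ge\kappa_0/8.\tag{5}$$
This set is closed.

*There is no convex responsive subset.* A convex responsive set contains, for each state $\omega$, a point $(\omega,x_\omega)$ with $x_\omega(\omega)=0$. It therefore contains $(u_S,x_S)$, where $x_S=\frac1k\sum_{\omega\in S}x_\omega$. For uniformly random $S$, the mean of $x_S(S)$ is $(k-1)/(n-1)<\kappa_0/8$. So some $S$ violates (5), and $\varepsilon_{\rm cvx}(F)>0$.

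*The rule.* In period $s$, the distribution assigned to state $\omega$ is determined as follows. Find the least $l\ge1$ such that at least half of the preceding $l$ states differ from $\omega$. Use the empirical distribution of those among them that differ from $\omega$. If no such $l$ exists, choose arbitrarily. Write $l_s$ for the value of $l$ at the realized state, and call periods $s-l_s,\dots,s-1$ the *look-back* of $s$.

Fix $\theta$ with $\kappa(\theta)\ge\kappa_0$, a sequence of states and a date $t$. Suppose that $V_t=(y,x)$ satisfies the premise of (5) for some $S$. Choose $L$ with $L\theta_L\ge\kappa_0$, and let $I=\{t,\dots,t+L-1\}$. Each period of $I$ has weight at least $\kappa_0/L$. Two facts follow.

- Each state occurs fewer than $L/8$ times in $I$, since $y(\omega)<1/k+\kappa_0/16\le\kappa_0/8$. In particular, $L>8$.
- States outside $S$ occur fewer than $L/16$ times in total in $I$.

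Call $s\in I$ *late* if it has at least $\lceil L/4\rceil$ predecessors in $I$. There are at least $L/2$ late periods. By the first fact, a late period has $l_s\le\lceil L/4\rceil$, so its look-back lies in $I$.

Call a late period *bad* if the distribution used in it puts more than half of its mass outside $S$. The look-back of a bad period $s$ contains more than $l_s/4$ occurrences of states outside $S$.

We count bad periods by the covering argument of the Hardy–Littlewood maximal inequality. Select the last bad period $s$, discard periods $s-l_s+1,\dots,s$, and repeat with the remaining bad periods. The selected look-backs are disjoint, and the number of bad periods is at most their total length. By the second fact, this is at most $4\cdot L/16=L/4$.

So at least $L/4$ periods of $I$ put mass at least $1/2$ on $S$, and
$$x(S)\ge\frac{\kappa_0}L\cdot\frac L4\cdot\frac12=\frac{\kappa_0}8 .$$
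Thus $V_t\in F$, which proves (b).

**The final statement.** If $\kappa(\theta)\to0$, use (a) and $\theta_1\le\kappa(\theta)$. Otherwise $\kappa(\theta)\ge\kappa_0>0$ along a subsequence, and (b) supplies a counterexample. ∎

## Appendix B. Remaining Proofs

### B.1 Proof of Proposition 1

If $F$ contains the convex hull, it contains its closure, which is responsive. Then $\varepsilon_{\rm sg}(F)\le\varepsilon_{\rm cvx}(F)=0$.

Conversely, by Theorem 1 let $\mathcal K$ be a self-generating family of subsets of $F$. Fix $\alpha\in(0,1)$, and for each $(K,y)$ fix a pair $(a,K')$ as in Definition 2. Any initial set $K_1$ and any sequence $y_1,y_2,\dots$ then generate actions $b_k$ and sets $K_k$. These satisfy (2) with $\delta=1-\alpha$.

For a constant sequence $y$, the sums in (2) for $t=1$ and $t=2$ lie in $g(A,y)\cap F$. So both equal $c(y)$, and hence $g(b_1,y)=c(y)$. Since $K_1$ was arbitrary, the chosen action always yields $c(y)$. Therefore
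$$\sum_{k\ge1}\alpha(1-\alpha)^{k-1}c(y_k)\in F$$
for every sequence. Let the $y_k$ be independent copies of a finitely valued $y$. The sum has mean $\mathbb E\,c(y)$, and its mean squared distance from this point is at most $\alpha$. Letting $\alpha\to0$ gives $\mathbb E\,c(y)\in F$. ∎

### B.2 Proof of Proposition 2

For the upper bound, use the rule from the upper bound of Theorem 2(a), with $\eta=\sqrt{5\theta_1+1/m}$ and with $z$ reset every $m$ periods. It has recall $m$, and Lemma 1 gives the bound.

For the lower bound, let a rule with recall $m$ keep $V_1$ within $\varepsilon$ of $F$. Put $\mu=\theta_1+\dots+\theta_m$ and $J=\lceil\mu^{-1/2}\rceil$.

For each phase $j$ and each $y\in Y$, define a word for periods $L_{j-1}+1,\dots,L_j$. Its first $m$ states, or all of them if the phase is shorter, equal one fixed state. The rest come from Lemma 2 for $y$ and the corresponding weights $\theta_k$. Because recall is $m$, the payoffs in this second part do not depend on earlier phases. So there is $r_j(y)\in A$ such that, after any history, the phase contributes a vector within $\mu+\sqrt{\theta_1\alpha_j}$ of $\alpha_jg(r_j(y),y)$.

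Concatenate these words and apply Lemma 3, using $\theta_1\le\mu$ and $\sum_j\sqrt{\alpha_j}\le\sqrt J$. This gives
$$\varepsilon_{\rm cvx}(F)\le\varepsilon+J\mu+\sqrt{J\mu}+\sqrt{1/J+\mu}+1/J\le\varepsilon+6\mu^{1/4}.\qquad∎$$

### B.3 Derivation of Table 1

A continuation payoff is a pair $(y,x)$ of discounted type frequencies and workloads, and (1) defines a closed target. Call doctor $i$ *full* if $x_i\ge1/n$.

The full doctors have total capacity at most $s$. Let $w$ be the weight of patients for whom only full doctors are qualified. Every plan does at most $s+1-w$ within capacity, so
$$w\le s+1-s^*.\tag{6}$$

*First row.* This is the usual bound for greedy matching (Karp et al., 1990). Whenever possible, assign the patient to a qualified doctor whose accumulated discounted workload is below $1/n$. Patients so assigned have weight at most $s+n\theta_1$. The others have weight at most $w$. By (6), $1\le2s+1-s^*+n\theta_1$, which is (1) with $\gamma=(1-n\theta_1)/2$.

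*Second and third rows.* Choose $L$ with $L\theta_L=\kappa(\theta)$. Use the rule of Section 2 with quota $b=\lceil1/(n\theta_L)\rceil$, giving priority to doctors who have had fewer than $b$ patients. This is the priority used in the LRU-K paging rule of O'Neil et al. (1993).

Fix a date $t$ and consider the $L$ patients from $t$ on. Suppose one of them goes to a doctor who has already received at least $b$ of them. Then all his qualified doctors have received at least $b$ of them, and all are full because $b\theta_L\ge1/n$. So there are at most $w/\theta_L$ such patients.

Of the remaining patients, doctor $i$ receives at most $\min\{x_i/\theta_L,b\}$. Hence
$$\kappa(\theta)=L\theta_L\le w+\sum_i\min\{x_i,1/n+\theta_L\}\le2s+1-s^*+n\theta_1 .$$
So (1) holds at every date with $\gamma=(\kappa(\theta)-n\theta_1)/2$.

*Last two rows.* The argument resembles lower bounds for oblivious routing (Azar et al., 2003). A convex responsive set contains one response to each type. It therefore contains the payoffs of some fixed plan $a$ against every $y$.

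Let $D$ be a uniformly random set of $\sqrt n$ doctors. Given $D$, let $y$ be the distribution of $D\cup\{i\}$ for a uniformly random doctor $i$. Then $s^*=1$, whereas the plan gives
$$s\le\frac1{\sqrt n}+\frac1n\sum_{i\notin D}a\big(i\mid D\cup\{i\}\big).$$
Conditional on $i\notin D$ and on the set $D\cup\{i\}$, doctor $i$ is uniform in that set. So the last term has mean at most $1/(\sqrt n+1)$, and some $D$ gives $s<2/\sqrt n$.

For $\gamma=2/\sqrt n$ the target thus has $\varepsilon_{\rm cvx}>0$. The fourth row follows from Theorem 2(a), and the fifth from Proposition 2. ∎
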